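# The Sample Cost of Momentum in Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether momentum increases the number of measurements needed for Gaussian phase retrieval, and we find the exact factor by which it does. From a truncated spectral initialization, the methods of Polyak and Nesterov share a recovery threshold of order $n\sqrt{\log n}$. Its ratio to the threshold of gradient descent depends only on the friction $\gamma=(1-\beta)/\sqrt\eta$, and it equals one exactly when $\gamma$ is at least a critical value $\gamma_c\in(3,8]$. The standard tunings lie below this value, and the ratio increases to $2\sqrt2$ as the friction vanishes. Just below the threshold, the iterates remain incoherent forever but stall, because inertia has flipped the signs of a few measurements.

## 1 Introduction

Momentum is usually judged by how many iterations it saves. On a nonconvex statistical problem, it can also change how much data an algorithm needs. This second effect is hard to isolate, because comparing two algorithms requires exact thresholds for both.

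We study it for phase retrieval, in which a signal $x_*\in\mathbb R^n$ is to be recovered from $y_i=(a_i^Tx_*)^2$, $i=1,\dots,m$. For Gaussian $a_i$ and $m\gtrsim n\log n$, Ma et al. [8] showed that gradient descent (GD) is implicitly regularized: its error never aligns with a sensing vector. Maunu and Molina-Fructuoso [9] carried this analysis over to Polyak and Nesterov momentum. They remark that, because their argument tracks pairs of iterates, it asks for a constant factor more samples than the one for GD.

Is this loss an artifact of a proof, or does momentum really cost samples? We show that the cost is real, and we compute it at the scale where the algorithms begin to succeed.

### 1.1 Outline of Contributions

1. We determine the sample complexity of both momentum methods, including its leading constant, for every friction $\gamma$. It is $4/r(\gamma)$ times that of GD, where $r(\gamma)$ is defined by an explicit scalar oscillator.
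2. We show that momentum never lowers the threshold, and that it raises the threshold precisely when $\gamma<\gamma_c$. The parameters analyzed in [9] need over 60% more samples than GD. Larger friction removes this cost and keeps the accelerated order of convergence.
3. We find the exponent of the error at which the methods stall. Within a factor $\sqrt2$ of the threshold, this holds for all time. Further below, it holds for polynomially many iterations unless incoherence is lost first.

### 1.2 Review of Related Work

The guarantees we know for unmodified gradient methods on the least squares loss require $m\gtrsim n\log n$ [3, 8, 9], as does the benign landscape theorem of [2]. Truncating the gradients gives $m\gtrsim n$ [5], but changes the algorithm. Liu, Wang and Wu [6] showed that, for $m=o(n\log n)$, a single large measurement destroys one-point convexity near $x_*$. Their obstruction is the static counterpart of our mechanism. It does not decide whether an algorithm is trapped.

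The closest work on our question is that of Sarao Mannelli and Urbani [12]. Using dynamical mean-field theory for the spiked matrix-tensor model, they found that momentum appears to have the same recovery threshold as GD. We know of no earlier proof that the thresholds differ in phase retrieval.

Our proof borrows leave-one-out sequences from [8]. The reduction to one effective measurement follows the idea of mean-field theory [4, 12]. That theory describes typical measurements over bounded times, whereas we need extreme measurements over unbounded times.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{dist}(x,x_*)=\min_\pm\|x\pm x_*\|$. The matrix $A$ has rows $a_i^T$, and $A_S$ keeps the rows in $S$. Constants $c,C>0$ do not depend on $n$, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability tending to one. Finally, $\alpha=m/n$ and $z_i=a_i^Tx_*$.

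## 2 Background

### 2.1 Phase Retrieval

The loss is
$$f(x)=\frac1{4m}\sum_{i=1}^m\big((a_i^Tx)^2-y_i\big)^2 .$$

**Assumption 1.** The signal is a fixed unit vector, the $a_i$ are independent $\mathcal N(0,I_n)$ vectors, and $m/(n\sqrt{\log n})\to\theta\in(0,\infty)$.

At this sample size, the matrix $m^{-1}\sum y_ia_ia_i^T$ is dominated by its largest terms. As in [5, 7], we therefore fix a bounded measurable function $\mathcal T$ and let $x^0$ be the leading unit eigenvector of
$$Y=\frac1m\sum_i\mathcal T(y_i)a_ia_i^T .$$
For $z\sim\mathcal N(0,1)$, set
$$\Delta=\mathbb E[\mathcal T(z^2)(z^2-1)],\qquad \sigma^2=\mathbb E[\mathcal T(z^2)^2z^2]/\Delta^2 .$$
We require $\Delta>0$, which holds for instance when $\mathcal T(y)=\min(y,9)$. Since $f$ is even, we may choose the sign of $x^0$ so that $x_*^Tx^0\ge0$.

The incoherence condition of [8, 9] is
$$\max_i|a_i^T(x-x_*)|\le C_2\sqrt{\log n}.\tag{INC}$$
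Here $C_2$ is any fixed constant.

### 2.2 Accelerated Methods in Phase Retrieval

Starting from $x^{-1}=x^0$, the methods of Polyak [11] and Nesterov [10] are
$$x^{t+1}=x^t-\eta\nabla f(x^t)+\beta(x^t-x^{t-1}),\tag{P}$$
$$x^{t+1}=x^t-\eta\nabla f\big(x^t+\beta(x^t-x^{t-1})\big)+\beta(x^t-x^{t-1}).\tag{N}$$
We use step sizes of the same order as [8, 9].

**Assumption 2.** The step size is $\eta=\eta_0/\log n$ with $\eta_0>0$ fixed. For (P) and (N), we have $(1-\beta)/\sqrt\eta\to\gamma\in(0,\infty)$ and $\eta_0\le c_\gamma\theta^2$, where $c_\gamma$ is a small constant depending only on $\gamma$. Gradient descent ($\beta=0$) is labeled $\gamma=\infty$.

One iteration represents a time $\tau=\sqrt\eta$ for (P) and (N), and a time $\tau=\eta$ for GD.

Given curvature bounds $\mu$ and $L=c\log n$, the standard tuning is $\eta=1/L$ and $\beta=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. It has friction $\gamma=2\sqrt\mu$. The smallest eigenvalue of $\nabla^2f(x_*)$ is $2+o(1)$, so every valid $\mu$ gives $\gamma\le2\sqrt2$. The choice $\mu=1/2$ in [9] gives $\gamma=\sqrt2$.

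## 3 Sample Thresholds for Accelerated Gradient Methods

### 3.1 Implicit Regularization of One Measurement

Define
$$Z_i=z_i/\sqrt\alpha,\qquad U_i^t=a_i^T(x^t-x_*)/\sqrt\alpha .$$
We will show that $U_i$ feels two forces. Its own term in $f$ contributes $-U_i(U_i+Z_i)(U_i+2Z_i)$, and all other terms together contribute about $-2U_i$. This leads to the oscillator
$$\ddot U+\gamma\dot U+V_Z'(U)=0,\qquad \dot U(0)=0,\qquad V_Z(U)=U^2+\tfrac14U^2(U+2Z)^2.\tag{O}$$
For $\gamma=\infty$, we read (O) as $\dot U=-V_Z'(U)$.

By symmetry, take $Z\ge0$. When $Z>\sqrt8$, the potential has a barrier $U_b$ and a false well $U_w$:
$$U_b=\tfrac12\big(-3Z+\sqrt{Z^2-8}\big),\qquad U_w=\tfrac12\big(-3Z-\sqrt{Z^2-8}\big).$$
In the false well, $a_i^Tx$ and $a_i^Tx_*$ have opposite signs. Define the *safe radius*
$$r(\gamma)=\inf\big\{|U(0)|:\ \text{for some } Z, \text{ the solution of (O) does not tend to }0\big\}.$$

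**Theorem 1 (Safe radius).**

(a) The function $r$ is nondecreasing, with $r(0+)=\sqrt2$ and $r(\infty)=4$.

(b) There is $\gamma_c\in(3,8]$ such that $r(\gamma)<4$ if and only if $\gamma<\gamma_c$. Moreover, $r(\sqrt2)<5/2$.

(c) For all $\gamma\in(0,\infty]$ and $\zeta>0$, some solution with $Z>\sqrt8$ and $|U(0)|<r(\gamma)+\zeta$ tends to $U_w$.

Under GD, a measurement ends in the false well only if it starts beyond the barrier. With momentum, it can start on the opposite side of the true well, swing through that well, and clear the barrier.

### 3.2 Convergence and Failure of (P) and (N)

**Theorem 2 (Threshold).** Run (P), (N) or GD under Assumptions 1 and 2. Put
$$\theta_\gamma=\frac{\sqrt2\,\sigma}{r(\gamma)},\qquad \varrho=\frac{\theta}{\theta_\gamma},$$
and fix $\varepsilon>0$. The following hold with high probability.

(i) If $\varrho>1$, then for all $t\ge0$,
$$\operatorname{dist}(x^t,x_*)\le e^{-c\tau t},\qquad \max_i|a_i^T(x^t-x_*)|\le C(\log n)^{1/4}.$$

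(ii) If $1/\sqrt2<\varrho<1$, the second bound in (i) still holds for all $t$. However, for all $t\ge\log^3n$,
$$n^{-\varrho^2/2-\varepsilon}\le\operatorname{dist}(x^t,x_*)\le n^{-\varrho^2/2+\varepsilon}.\tag{1}$$

(iii) If $\varrho\le1/\sqrt2$, then (1) holds for every $t\in[\log^3n,\,n^{\varrho^2/2}]$ such that $x^0,\dots,x^t$ satisfy (INC).

Thus linear convergence together with incoherence holds above $\theta_\gamma$ and fails at every $\theta<\theta_\gamma$. Parts (i) and (ii) also identify the sample complexity without reference to incoherence.

**Corollary (Price of momentum).** Fix $\eta_0\le c_\gamma\sigma^2/16$. The smallest $\theta_0$ such that the method converges to $\pm x_*$ with high probability for every $\theta>\theta_0$ is $\theta_\gamma$. For every $\mathcal T$,
$$\frac{\text{sample complexity of (P) or (N)}}{\text{sample complexity of GD}}=\frac4{r(\gamma)} .$$

| Friction | Ratio to GD |
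|---|---|
| $\gamma\to0$ | tends to $2\sqrt2$ |
| $\gamma=\sqrt2$, as in the analysis of [9] | greater than $8/5$ |
| $\gamma\le2\sqrt2$, any standard tuning | greater than $1$ |
| $\gamma\ge\gamma_c$, in particular $\gamma\ge8$ | exactly $1$ |

The proofs are in Appendix A. The argument for Theorem 2 has three steps.

1. The initial values $U_i^0$ have Gaussian tails and extend up to $\sqrt2\sigma/\theta$. The threshold occurs where this number equals $r(\gamma)$.
2. After its nonlinearity is clipped, the iteration is stable in the norm defined by $\nabla^2f(x_*)$. The true iteration differs from the clipped one by forces on a set of $k$ measurements.
3. We treat these forces as adversarial and combine a leave-out argument with a union bound over them. All but about $k^2/n$ measurements then follow (O). When $k\ll\sqrt n$, all of them do, for all time.

### 3.3 Discussion

Acceleration in order of magnitude is free. With $\gamma=8$, both methods have the threshold of GD and reach accuracy $\epsilon$ in $O(\sqrt{\log n}\,\log(1/\epsilon))$ iterations. The parameter formulas in the experiments of [9] have limiting friction $2\sqrt2/\sqrt{0.05}\approx12.6$, so they fall in this free regime.

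We do not use the Euclidean contraction of pairs in [9]. It is derived from the eigenvalues of a nonnormal matrix whose norm is at least one. Stability under momentum is a real issue, since Nesterov's method can be exponentially unstable on smooth convex functions [1]. Lemma 3 below obtains stability from the structure of $f$.

The results are asymptotic. Their error terms decay like small powers of $\log n$, so they do not predict thresholds at moderate $n$. We have not removed the incoherence condition or the time limit in part (iii), and we do not treat $\varrho=1$.

## 4 Conclusions

Momentum has an exact statistical price in Gaussian phase retrieval. The price is the same for Polyak and Nesterov momentum, does not depend on the spectral preprocessing, and vanishes at a finite friction. It remains open whether the two methods separate at the largest stable step sizes, and what momentum costs from a random initialization.

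## A Proof of Main Theorems

Throughout, $n$ is large, $\alpha\asymp\sqrt{\log n}$ and $r=r(\gamma)$. For a sequence with $y^{-1}=y^0$, put
$$(\mathcal Dy)^t=\eta^{-1}\big(y^{t+1}-y^t-\beta(y^t-y^{t-1})\big).$$
Let $\hat y^t=y^t+\beta(y^t-y^{t-1})$ for (N), and let $\hat y^t=y^t$ otherwise. With $h^t=x^t-x_*$ and $\psi_i(u)=3z_iu^2+u^3$, all three methods read
$$\mathcal Dh=-\frac1m\sum_i\big(2z_i^2\,a_i^T\hat h+\psi_i(a_i^T\hat h)\big)a_i .$$
For (N), we have $h^t=(\hat h^t+\beta h^{t-1})/(1+\beta)$. The upper bounds that we prove for $\hat h$ therefore pass to $h$.

Fix a small $\delta>0$, and call $S\subset\{1,\dots,m\}$ *small* if $|S|\le n^{1-\delta}$. A superscript $(S)$ means that the samples in $S$ are omitted while the factor $1/m$ is kept. We drop the superscript when $S=\emptyset$. This defines $Y^{(S)}$ and $h^{0,(S)}$, as well as
$$H^{(S)}=\frac2m\sum_{i\notin S}z_i^2a_ia_i^T,\qquad \|v\|_S^2=v^TH^{(S)}v .$$

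For constants $K,K_*,T$ chosen below, let $K_t=K$ if $\tau t<T$, and let $K_t=K_*$ otherwise. Write $[u]_t$ for $u$ clipped to $[-K_t\sqrt\alpha,K_t\sqrt\alpha]$, and set
$$\Psi_t^{(S)}(v)=\frac1m\sum_{i\notin S}\psi_i([a_i^Tv]_t)\,a_i,\qquad G_t^{(S)}(v)=H^{(S)}v+\Psi_t^{(S)}(v).$$
The true iteration is then
$$\mathcal Dh=-G_t(\hat h)-m^{-1}A^Tw,\qquad w_i^t=\psi_i(a_i^T\hat h^t)-\psi_i([a_i^T\hat h^t]_t).\tag{2}$$
Given $0\le k\le n^{1-2\delta}$, call a vector in $\mathbb R^m$ *admissible* if it has at most $k$ nonzero entries, each of size at most $\log^2n$. The deviation of measurement $i$ from the oscillator is
$$\xi_i^t=(\mathcal DU_i)^t+V_{Z_i}'(\hat U_i^t).$$
All estimates below are uniform in $t$, in small sets $S$, and in admissible forces.

### A.1 Proof of Theorem 2

The proof uses four lemmas, which are established in the later subsections. Put $R=\sqrt2\sigma/\theta$, so that $\varrho=r/R$.

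**Lemma 1 (Initialization).** The following hold with high probability.

(a) $\|h^0\|_\emptyset\le C\alpha^{-1/2}$, and $\|h^0-h^{0,(S)}\|_S\le C\sqrt{|S|/n}$ for all small $S$.

(b) $\|G_t(\rho h^0)-2\rho h^0\|\le\alpha^{-1+o(1)}$, uniformly over bounded scalars $\rho$.

(c) For fixed $s>0$, at most $n^{1-s^2/R^2+o(1)}$ indices have $|U_i^0|\ge s$. If $s^2/R^2<1-\delta$, a fixed nonempty open rectangle in $\{(Z,U):|U|<s\}$ contains at least $n^{1-\delta-s^2/R^2}$ of the pairs $(Z_i,U_i^0)$.

**Lemma 2 (One oscillator).** Given $\zeta,K_*>0$, there are $K,T$ and a nonempty open rectangle $\mathcal R\subset\{|U|<r+\zeta\}$ with the following property. Suppose that $Z^2\le4\log n/\alpha$, that $|U^0|\le R+1$, and that $|(\mathcal DU)^s+V_Z'(\hat U^s)|\le\alpha^{-1/3}$ for all $s<t$. Then:

(a) $|\hat U^t|\le K$;

(b) if $|U^0|\le r-\zeta$ and $\tau t\ge T$, then $|\hat U^t|\le K_*$;

(c) if $(Z,U^0)\in\mathcal R$ and $\tau t\ge T$, then $U^t<U_b\le-4$.

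**Lemma 3 (Contraction).** There is $K_*=K_*(\gamma)>0$ such that, for any fixed $K$ and $T$, the following holds with high probability for all small $S$. Suppose that $\mathcal Dy_j=-G_t^{(S)}(\hat y_j)+F_j$ for $j=1,2$, where $\|y_j^0\|_S$ and all $\|F_j^s\|$ are at most $\alpha^{-1/3}$. Then
$$\|\hat y_1^t-\hat y_2^t\|_S\le Ce^{-c\tau t}\|y_1^0-y_2^0\|_S+C\max_{s<t}e^{-c\tau(t-s)}\|F_1^s-F_2^s\|.$$

**Lemma 4 (Leave-out decoupling).** With high probability, the following holds for every $t$ such that $w^0,\dots,w^t$ are admissible. Among the indices with $\max_{s\le t}|\hat U_i^s|\le K$, at most $k^2n^{\delta-1}$ have $|\xi_i^t|>\alpha^{-1/3}$.

*Proof of Theorem 2.* Choose $\delta$ small in terms of $\varepsilon$ and $\varrho$, and then choose $\zeta$ sufficiently small. Take $K_*$ from Lemma 3 and $K,T,\mathcal R$ from Lemma 2. Let
$$I_0=\{i:|U_i^0|>r-\zeta\},\qquad I_1=\{i:(Z_i,U_i^0)\in\mathcal R\}.$$
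By Lemma 1(c), all $|U_i^0|$ are at most $R+1$. If $\varrho>1$, then $I_0$ is empty, and we take $k=0$. If $\varrho<1$, then
$$|I_0|\le n^{1-\varrho^2+\delta},\qquad |I_1|\ge n^{1-\varrho^2-2\delta},$$
and we take $k=2n^{1-\varrho^2+\delta}$.

Call $i$ *regular at time $t$* if $|\xi_i^s|\le\alpha^{-1/3}$ for all $s<t$. Lemma 2 applies to a regular index, by (C1) below. For $s\le t$, it gives $|\hat U_i^s|\le K$ and $|w_i^s|\le C\log n$. It also gives $w_i^s=0$ unless $i\in I_0$.

In cases (i) and (ii), we have $k^2n^{\delta-1}<1$. If all indices are regular at time $t$, then $w^0,\dots,w^t$ are admissible. Lemma 4 then makes all indices regular at time $t+1$. By induction they are regular forever, and Lemma 2(a) gives the incoherence bound.

In case (iii), (INC) gives $|w_i^s|\le C\log^{3/2}n$ for every $i$. The same induction shows that at most $tk^2n^{\delta-1}$ indices are irregular at time $t$. For $t\le n^{\varrho^2/2}$, this number is $o(n^{1-\varrho^2-2\delta})$. The forces therefore remain admissible, and at least half of $I_1$ is regular.

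In every case, Lemma 3 applied to (2) and the zero solution gives
$$\|h^t\|\le C\alpha^{-1/2}e^{-c\tau t}+\tilde O\big(\sqrt{k/n}\big).$$
Here we used $H\succeq I$ from (C3) below. This proves (i) and the upper bound in (1), and it shows that $\operatorname{dist}(x^t,x_*)=\|h^t\|$. For $\tau t\ge T$, Lemma 2(c) gives
$$4m\|h^t\|^2\ge\|Ah^t\|^2\ge16\alpha\cdot|I_1|/2,$$
which is the lower bound in (1). ∎

### A.2 Concentration Estimates

We use two standard facts [13, Corollary 5.35 and Remark 5.40].

- An $N\times d$ standard Gaussian matrix $B$ satisfies $\big|\|Bv\|-\sqrt N\big|\le\sqrt d+s$ for all unit $v$, with probability at least $1-2e^{-s^2/2}$.
- The sample second moment of $m\ge n$ i.i.d. vectors with sub-Gaussian norm at most $M$ is, with high probability, within $CM^2\alpha^{-1/2}$ of its mean.

Let $E_S=\operatorname{span}\{a_i:i\in S\}$, and call $v$ *flat* if $\|Av\|_\infty=\tilde O(1)$. With high probability, the following hold for all small $S$ and all $p\in E_S$.

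**(C1)** $\max_i|z_i|\le2\sqrt{\log n}$, $\ \|A\|\le2\sqrt m$, and $\|A_SA_S^T/n-I\|\le n^{-\delta/3}$.

**(C2)** For all weights $\omega_i\in[0,M]$ with average $\bar\omega$, and with $C$ absolute,
$$\Big\|\frac1m\sum_i\omega_ia_ia_i^T\Big\|\le C\Big(\frac M\alpha+\bar\omega\log\alpha\Big),\qquad \frac1m\sum_{i\notin S}\omega_i(a_i^Tp)^2\le C\Big(\frac M{\alpha^{10}}+\bar\omega\log\alpha\Big)\|p\|^2 .$$

**(C3)** $I\preceq H^{(S)}\preceq C\theta^{-1}\sqrt{\log n}\,I$ with $C$ absolute, and $\|(H^{(S)}-2I)p\|\le\alpha^{-1/2+o(1)}\|p\|$. For flat $v$,
$$\|(H-2I-4x_*x_*^T)v\|\le\alpha^{-1/2+o(1)}\|v\|+\alpha^{-10}.$$

*Proof.* Union bounds give (C1). They also give, for every set $J$ of size $j\ge1$,
$$\|A_J\|^2\le C\big(n+j\log(em/j)\big),$$
$$\|A_Jp\|^2\le C\big(|S|\log m+j\log(em/j)\big)\|p\|^2\quad\text{if }J\cap S=\emptyset .$$
The second bound uses the independence of $A_J$ and $E_S$. For every $q\ge1$, we have $j\log(em/j)\le j\log q+m/q$. Take $q=\alpha$ in the first bound and $q=\alpha^{10}$ in the second. Integrating over the level sets $J=\{i:\omega_i>s\}$ gives (C2).

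The upper bound on $H^{(S)}$ follows from (C2). Let $H_0$ keep only the terms of $H$ with $|z_i|\le\log\alpha$. The second standard fact and (C1) give
$$\|H_0^{(S)}-2I-4x_*x_*^T\|\le\alpha^{-1/2+o(1)}.$$
In particular, $H^{(S)}\succeq I$. Put $\omega_i=z_i^4\mathbf 1\{|z_i|>\log\alpha\}$. By Markov's inequality, $\bar\omega$ is smaller than every negative power of $\alpha$. Also,
$$\|(H^{(S)}-H_0^{(S)})v\|^2\le\frac{16}m\sum_{i\notin S}\omega_i(a_i^Tv)^2 .$$
This proves the claim for flat $v$. For $v=p$, apply (C2), and note that $|x_*^Tp|\le\tilde O(\sqrt{|S|/n})\|p\|$ by (C1). ∎

We also use the following consequence of the first standard fact. If $S\ne\emptyset$ and $v$ is independent of $A_S$, then
$$\|A_Sv\|\le C\sqrt{|S|\log n+N}\,\|v\|\tag{3}$$
except with probability $2m^{-3|S|}e^{-N}$. This allows a union bound over all $S$, with $me^N$ vectors for each.

### A.3 Proof of Lemma 1

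We have $\mathbb EY=\mathbb E[\mathcal T(z^2)]I+\Delta x_*x_*^T$. Moreover, $\|Y-\mathbb EY\|\le C\alpha^{-1/2}$ and $\|Y-Y^{(S)}\|\le C/\alpha$. Let $\lambda$ be the top eigenvalue of $Y$, and let $P=I-x_*x_*^T$. Then
$$\lambda I-Y=\Delta P+O(\alpha^{-1/2}),\qquad \|h^{0,(S)}\|\le C\alpha^{-1/2},\qquad x_*^Th^{0,(S)}=O(1/\alpha).\tag{4}$$
The eigenvalue equation gives $\Delta h^0=PYx_*+O(1/\alpha)$. Given the $z_i$, the vector $PYx_*$ is centered Gaussian with covariance $m^{-2}\sum_i\mathcal T(y_i)^2z_i^2\,P$. Hence $\|h^0\|=(\sigma+o(1))\alpha^{-1/2}$.

Let $(\lambda',x')$ be the top eigenpair of $Y^{(S)}$. Put $d=x^0-x'$ and $q=(Y-Y^{(S)})x'\in E_S$. By (C1) and (3),
$$\|q\|\le C\frac{\sqrt n}m\|A_Sx'\|\le C\sqrt{|S|/n}.$$
Since $(Y-\lambda'I)x'=q$, the spectral gap gives $\|d\|+|\lambda-\lambda'|\le C\|q\|$. Apply $P$ to the identity $(\lambda I-Y)d=q-(\lambda-\lambda')x'$ and use (4). This yields
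$$d=q/\Delta+O(\|q\|)\,x_*+O(\alpha^{-1/2}\|q\|).$$
By (C3), each term has $\|\cdot\|_S$ norm $O(\|q\|)$. This proves the second claim of (a).

Now take $S=\{i\}$, and let $g_i=a_i^Th^{0,(S)}/\|h^{0,(S)}\|$, which is standard Gaussian. The first bound on $q$ gives, uniformly in $i$,
$$a_i^Th^0=a_i^Th^{0,(\{i\})}+O\Big(\frac{|z_i|+|g_i|}{\alpha}\Big)=\frac{\sigma+o(1)}{\sqrt\alpha}\,g_i+O\Big(\frac{|z_i|}\alpha\Big).\tag{5}$$
Thus $h^0$ is flat. By (C3) and (4), $\|(H-2I)h^0\|\le\alpha^{-1+o(1)}$, which completes (a). By (5) and Markov's inequality,
$$\|\Psi_t(\rho h^0)\|^2\le\frac Cm\sum_i\big(z_i^2(a_i^Th^0)^4+(a_i^Th^0)^6\big)\le\alpha^{-2+o(1)} .$$
This proves (b).

By (5), $U_i^0=(\sigma+o(1))g_i/\alpha+o(1)$. Since $\exp(-s^2\alpha^2/2\sigma^2)=n^{-s^2/R^2+o(1)}$, Markov's inequality gives the upper count in (c).

For the lower count, fix one set $S$ of size $\lfloor n^{1-\delta}\rfloor$. For $i\in S$, the vector $h^{0,(\{i\})}-h^{0,(S)}$ is independent of $a_i$ and has norm $O(n^{-\delta/2})$. Therefore $U_i^0=a_i^Th^{0,(S)}/\sqrt\alpha+o(1)$, uniformly on $S$.

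Conditionally on the samples outside $S$, the pairs $(Z_i,a_i^Th^{0,(S)}/\sqrt\alpha)$ with $i\in S$ are i.i.d. The second coordinate is $O(1/\alpha)Z_i$ plus an independent centered Gaussian of standard deviation $(\sigma+o(1))/\alpha$. Take a compact subrectangle with nonempty interior, on which $|U|\le s'<s$. Each pair lies in it with probability at least $e^{-O(\alpha)}n^{-s'^2/R^2-o(1)}$. Since $e^{-O(\alpha)}=n^{-o(1)}$, binomial concentration finishes the proof. ∎

### A.4 Proof of Lemma 3

**An energy estimate.** Consider (P) or (N) in the form $\mathcal Dy=-\nabla W(\hat y)+F$. Suppose that, on a convex region containing the iterates and extrapolated points,
$$\tfrac12\|y\|^2\le W(y)\le y^T\nabla W(y),\qquad \|\nabla W\|^2\le LW,\qquad\|\nabla^2W\|\le L,\tag{6}$$
where $L=C\theta^{-1}\sqrt{\log n}$ with $C$ absolute. Put $v^t=(y^t-y^{t-1})/\tau$ and $\gamma_n=(1-\beta)/\tau$. Then
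$$v^{t+1}-v^t=\tau\big(-\gamma_nv^t-\nabla W(y^t)+F^t\big)+O(\tau^2L\|v^t\|),\qquad y^{t+1}=y^t+\tau v^{t+1}.$$
For small $\lambda=\lambda(\gamma)>0$, the energy $\mathcal E=\frac12\|v\|^2+W(y)+\lambda y^Tv$ is comparable to $\|v\|^2+W(y)$. Taylor expansion gives
$$\mathcal E_{t+1}-\mathcal E_t=\tau\big[-(\gamma_n-\lambda)\|v\|^2-\lambda y^T\nabla W-\lambda\gamma_ny^Tv+F^T(v+\lambda y)\big]+O\big(\tau^2(L\mathcal E_t+\|F\|^2)\big).$$
The bracket is at most $-c\mathcal E_t+C\sqrt{\mathcal E_t}\|F^t\|$. Assumption 2 makes $\tau L\le C\sqrt{c_\gamma}$ as small as needed. Hence
$$\sqrt{\mathcal E_{t+1}}\le(1-c\tau)\sqrt{\mathcal E_t}+C\tau\|F^t\|,\qquad W(\hat y^t)\le C\mathcal E_t,\tag{7}$$
with constants depending only on $\gamma$.

Take $W(y)=\frac12\|y\|_S^2$, which satisfies (6) by (C3). Every solution of $\mathcal Dy=-H^{(S)}\hat y+F$ then obeys
$$\|\hat y^t\|_S\le Ce^{-c\tau t}\|y^0\|_S+\sum_{s<t}\tau J(\tau(t-s))\|F^s\|,\qquad J(x)=Cx^{-1/2}e^{-cx}.\tag{8}$$
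The same bound holds for GD, because $\sqrt\mu(1-\eta\mu)^{j-1}\le C(\eta j)^{-1/2}e^{-\eta j/2}$ for $1\le\mu\le L$ and $j\ge1$.

**The nonlinear term.** Let $\|v\|,\|v'\|\le\alpha^{-1/4}$, and put $b_i=\max(|[a_i^Tv]_t|,|[a_i^Tv']_t|)$. By (C2),
$$\Big\|\frac1m\sum_ib_i^2a_ia_i^T\Big\|\le C(K_t^2+\alpha^{-1/2}\log\alpha)\le CK_t^2.\tag{9}$$
Furthermore,
$$|\psi_i([a_i^Tv]_t)-\psi_i([a_i^Tv']_t)|\le(6|z_i|b_i+3b_i^2)\,|a_i^T(v-v')|.\tag{10}$$
Test against a unit vector and apply Cauchy–Schwarz, keeping $z_i$ with $a_i^T(v-v')$. This gives
$$\|\Psi_t^{(S)}(v)-\Psi_t^{(S)}(v')\|\le C(K_t+K_t^2)\|v-v'\|_S,\tag{11}$$
with $C$ absolute.

**Conclusion.** Apply (8) to $y_1-y_2$, and bound the difference of the nonlinear terms by (11). Multiply by the weight $\exp(c\tau t/2-\Lambda\min(\tau t,T))$ and maximize over times up to $t$.

The nonlinear terms with $\tau s\ge T$ contribute at most $C(K_*+K_*^2)$ times this maximum. Those with $\tau s<T$ contribute at most $C(K+K^2)(\Lambda^{-1/2}+\sqrt\tau)$ times it. Choose $K_*$ small and $\Lambda$ large so that both factors are below $1/4$. Absorbing these terms proves the lemma for as long as both $\hat y_j$ stay in the ball of radius $\alpha^{-1/4}$. Comparison with the zero solution shows inductively that their norms are $O(\alpha^{-1/3})$, so they never leave that ball. ∎

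### A.5 Proof of Lemma 4

For a small $S$ and any sequence $w$ of admissible vectors, let $g=g[S,w]$ solve
$$\mathcal Dg=-G_t^{(S)}(\hat g)-\frac1m\sum_{i\notin S}w_ia_i,\qquad g^0=h^{0,(S)}.$$
Put $\Gamma[S,w]=-\mathcal Dg-2\hat g$. For deterministic $w$, both sequences are independent of $A_S$.

**Step 1: reduction to finitely many times.** Let $t_1=\lceil\log^2n/\tau\rceil$ and $t>2t_1$. Replace the initial point by zero and delete the forces before time $t-t_1$. By Lemma 3, (C3) and (11), this changes $\hat g^t$ and $\Gamma^t$ by $O(n^{-10})$.

The modified solution is zero until time $t-t_1$, and the equation is autonomous from time $t_1$ on. Up to $O(n^{-10})$, the values at time $t$ are therefore the values at time $2t_1$ for a shifted sequence $w$. So the union bounds below need only cover $t\le2t_1=\tilde O(1)$.

**Step 2: no forces.** Lemmas 1 and 3 give $\|\hat g^t[S,0]\|\le C\alpha^{-1/2}$. By (3),
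$$\|A_S\hat g^t[S,0]\|\le C\sqrt{\alpha|S|}.$$
Thus $g[S,0]$ solves the equation for $g[\emptyset,0]$ with an additional force of norm $\tilde O(\sqrt{|S|/n})$. By Lemma 3, the two extrapolated sequences differ by $\tilde O(\sqrt{|S|/n})$, and so do $\Gamma[S,0]$ and $\Gamma[\emptyset,0]$. Taking $S=\{i\}$ shows that $\hat g^t[\emptyset,0]$ is flat.

Let the scalars $\rho^t$ solve $\mathcal D\rho=-2\hat\rho$ with $\rho^0=1$. They are bounded, by the proof of (8). By Lemma 1(b), the sequence $\rho h^0$ solves the equation for $g[\emptyset,0]$ up to a force of norm $\alpha^{-1+o(1)}$. Hence $v=\hat g^t[\emptyset,0]-\hat\rho^th^0$ satisfies $\|v\|_\emptyset\le\alpha^{-1+o(1)}$. Since $v$ is flat, (C3) gives the same bound for $\|Hv\|$. Together with (11) and Lemma 1(b), this yields
$$\|\Gamma^t[S,0]\|\le\alpha^{-1+o(1)}.$$

**Step 3: arbitrary admissible forces.** By (C1), such forces have norm $\tilde O(\sqrt{k/n})$ in the equation for $g$. They therefore change $\hat g^t$ and $\Gamma^t$ by $\tilde O(\sqrt{k/n})$.

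The admissible sequences on $0\le t\le2t_1$ have an $n^{-3}$-net of size $\exp(\tilde O(k))$. By Lemma 3, both $\hat g^t$ and $\Gamma^t$ are $\tilde O(1)$-Lipschitz in $w$. Apply (3) with $N=0$ to the values at $w=0$, and with $N=\tilde O(k)$ to the changes at the net points. With high probability, simultaneously for all admissible $w$, all $t$, and all small $S$ with $|S|>k^2n^{\delta-1}$,
$$\|A_S\hat g^t[S,w]\|\le C\sqrt{\alpha|S|},\qquad\|A_S\Gamma^t[S,w]\|\le\alpha^{o(1)}\sqrt{|S|}.\tag{12}$$
Indeed, the changes contribute $\tilde O\big(\sqrt{(|S|+k)k/n}\big)=o(\sqrt{|S|})$. Because (12) is uniform in $w$, it applies to the data-dependent forces in (2), extended by zero after time $t$.

**Step 4: restoring the samples in $S$.** Suppose that the lemma fails at time $t$. Choose a set $S$ of $\lfloor k^2n^{\delta-1}\rfloor+1$ offending indices. This set is small. For $i\in S$, let
$$\varphi_i=2z_i^2a_i^T\hat h+\psi_i(a_i^T\hat h).$$
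Define $p^s\in E_S$ by
$$\mathcal Dp=-2\hat p-m^{-1}A_S^T\varphi,\qquad p^0=0.$$
Write $g=g[S,w]$ and $e=h-g-p$. Then $h-p$ solves the equation for $g$ with the additional force $-B$, where
$$B^s=G_s^{(S)}(\hat h^s)-G_s^{(S)}(\hat h^s-\hat p^s)-2\hat p^s .$$

We claim that, whenever $s\le t$ and $\|\hat p^s\|\le\alpha^{-1/2}$,
$$\|B^s\|\le\alpha^{-1/2+o(1)}\|\hat p^s\|.\tag{13}$$
The linear part of $B^s$ is covered by (C3). For the nonlinear part, use (10) with $v=\hat h^s$ and $v'=\hat h^s-\hat p^s$. Both vectors have $\|\cdot\|_S$ norm $O(\alpha^{-1/2})$, by Lemma 3 and (C3). Let $\omega_i=(6|z_i|b_i+3b_i^2)^2$ for $i\notin S$, and let $\omega_i=0$ on $S$. These weights are $O(\alpha^3)$, and (9) gives
$$\bar\omega\le C(\|v\|_S^2+\|v'\|_S^2)\le C/\alpha.$$
Now $\|A\|\le2\sqrt m$ and the second bound in (C2) prove (13).

While (13) holds at earlier times, Lemmas 1(a) and 3 give
$$\|\hat e^s\|_S\le C\sqrt{|S|/n}+\alpha^{-1/2+o(1)}\max_{s'<s}\|\hat p^{s'}\|.$$
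On the other hand, $|\hat U_i^s|\le K$ on $S$. By (C1) and (12),
$$\sqrt n\,\|\hat p^s\|\le2\|A_S(\hat h^s-\hat g^s-\hat e^s)\|\le C\sqrt{\alpha|S|}+C\sqrt n\,\|\hat e^s\|.$$
Induction on $s\le t$ now yields
$$\|\hat p^s\|\le C\sqrt{\alpha|S|/n},\qquad\|\hat e^s\|_S+\|B^s\|\le\alpha^{o(1)}\sqrt{|S|/n}.\tag{14}$$

At time $t$, we have the exact identity
$$\mathcal Dh+2\hat h+\frac1mA_S^T\varphi=-\Gamma[S,w]-B-(H^{(S)}-2I)\hat e-\big(\Psi_t^{(S)}(\hat g+\hat e)-\Psi_t^{(S)}(\hat g)\big).$$
Multiply it by $A_S$. Transposing (C3) gives $\|A_S(H^{(S)}-2I)\|\le\sqrt n$. By (11), (12) and (14), the right side then has norm at most $\alpha^{o(1)}\sqrt{|S|}$.

On the left, (C1) lets us replace $m^{-1}A_SA_S^T\varphi$ by $\varphi/\alpha$, with error $o(\sqrt{|S|})$. Since $2\hat U_i+\alpha^{-3/2}\varphi_i=V_{Z_i}'(\hat U_i)$, the left side becomes $\sqrt\alpha\,(\xi_i^t)_{i\in S}$. Therefore
$$\frac1{|S|}\sum_{i\in S}(\xi_i^t)^2\le\alpha^{-1+o(1)} .$$
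This contradicts $|\xi_i^t|>\alpha^{-1/3}$ on $S$. ∎

### A.6 Proof of Theorem 1

Take $Z\ge0$ and write $V=V_Z$, so that
$$V'(U)=U(U^2+3ZU+2Z^2+2).$$
The potential is coercive with finitely many critical points, and the energy strictly decreases along nonconstant solutions. Hence every solution tends to a critical point. For $Z<\sqrt8$, the only critical point is $0$.

Let $Z\ge\sqrt8$. The quadratic factor of $V'$ equals $2(Z-3)^2$ at $U=-4$, which lies to the right of its vertex. Thus $U_b\le-4$, with equality at $Z=3$. Also, $U_b<-Z$.

A solution starting in $(U_b,0]$ has too little energy to leave the true well. For $Z=3$, a solution starting just below $-4$ tends to $U_w=-5$. So $r\le4$, and (c) holds whenever $r=4$. Under gradient flow, all positive starts tend to zero, so $r(\infty)=4$.

**The first swing.** Let $\gamma<\infty$ and $U(0)=U_0>0$. During the first leftward swing, the speed $v(U)$ satisfies
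$$vv'=\gamma v-V'.\tag{15}$$
Equivalently, $q=v^2/2$ solves $dq/d(-U)=V'-\gamma\sqrt{2q}$. The right side decreases in $q$, so the comparison principle applies.

Say that $U_0$ *reaches the barrier* if $v>0$ on $(U_b,U_0)$. Otherwise the swing ends in $(U_b,0]$ with energy below $V(U_b)$, and the solution tends to zero.

We claim that if $U_0$ reaches the barrier, then for some $Z>\sqrt8$ a start in $(0,U_0+\zeta)$ tends to $U_w$. A slightly larger start has speed $\tilde v>v$. On $(U_b,0)$, we have $(\tilde v-v)'=|V'|(1/\tilde v-1/v)<0$. So this start crosses $U_b$ with nonzero speed. Crossing is an open condition, and we may therefore assume that $Z>\sqrt8$.

For this $Z$, let $s>0$ be the infimum of the positive starts that cross. By openness, the solution from $s$ does not cross. It also does not tend to zero, since tending to zero without crossing is an open condition. Hence it tends to $U_b$. Crossing solutions that start near $s$ therefore pass $U_b$ with arbitrarily small speed.

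Such a solution continues to $U_w$. If its energy were still at least $V(U_b)$ there, it would have dissipated at least
$$\gamma\int_{U_w}^{U_b}\sqrt{2(V(U_b)-V(U))}\,dU>0$$
since crossing. This is impossible when the crossing speed is small. The solution is therefore captured by the false well, which proves the claim.

The claim gives (c), and it gives
$$r(\gamma)=\min\big(4,\ \inf\{U_0>0:\ U_0\text{ reaches the barrier for some }Z\ge\sqrt8\}\big).$$
Lowering $\gamma$ increases $v$, so $r$ is nondecreasing. Crossing is also an open condition in $\gamma$, so $\{\gamma:r(\gamma)<4\}$ is an interval $(0,\gamma_c)$.

**Small friction.** The point $U_b$ maximizes $V$ on $[U_w,0]$, and this interval contains $-3\sqrt2$. Hence
$$V(U_b)-V(\sqrt2)\ge V(-3\sqrt2)-V(\sqrt2)=16(Z-2\sqrt2)\big(Z-\tfrac32\sqrt2\big)\ge0,$$
with equality throughout at $Z=\sqrt8$. Thus $r\ge\sqrt2$. At $Z=\sqrt8$, every $U_0>\sqrt2$ crosses when $\gamma=0$, and hence when $\gamma$ is small. This proves (a).

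**Lower bound on $\gamma_c$.** Take $Z=3$ and $X=U+4$. Then (15) reads $vv'=\gamma v+X(4+3X-X^2)$. Let
$$Q(X)=\tfrac43(4+\gamma^2)+\tfrac{12}5X-\tfrac47X^2,$$
and let $X_1$ be its positive root. Put $\underline v=X\sqrt Q$ on $[0,X_1]$. Then
$$\frac{\underline v\,\underline v'}X=Q+\frac{XQ'}2=4+3X-X^2+\gamma^2+\frac Q4\ge4+3X-X^2+\gamma\sqrt Q .$$
By comparison, the swing from $X_1$ has $v\ge\underline v>0$ on $(0,X_1)$. Thus $r(\gamma)\le X_1-4$.

For $\gamma=3$, we have $Q(8)=-4/105<0$, so $\gamma_c>3$. For $\gamma=\sqrt2$, we have $Q(13/2)=-19/35<0$, so $r(\sqrt2)<5/2$.

**Upper bound on $\gamma_c$.** Suppose that some $U_0<4$ reaches the barrier. On $(U_b,0)$, equation (15) gives $v'\ge\gamma$, so $v\ge\gamma(U-U_b)$. The dissipated energy is therefore at least $\gamma^2U_b^2/2\ge2\gamma^2Z$. It is also less than $V(4)-V(-4)=128Z$. Hence $\gamma<8$, which completes (b). ∎

### A.7 Proof of Lemma 2

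**Large $|Z|$.** Let $|Z|\ge Z_0\ge1$. On the interval $|U|\le|Z|/2$, the function $V_Z$ is comparable to $Z^2U^2$ and satisfies (6). While the iterates stay in this interval, (7) gives
$$|U^t|+|\hat U^t|\le C\big(e^{-c\tau t}|U^0|+\alpha^{-1/3}\big),\tag{16}$$
with $C$ depending only on $\gamma$. For GD, (16) follows directly from $2\le V_Z'(U)/U\le CZ^2$. Each step has length $o(1)$, so for a large constant $Z_0$ the iterates never leave the interval. This proves (a) and (b) for $|Z|\ge Z_0$.

**Bounded $|Z|$.** Use the state $(U,v)$ with $v^t=(U^t-U^{t-1})/\tau$, or just $U$ for GD. One iteration is an Euler step of length $\tau$ for (O), up to an error $o(\tau)$ that is uniform on bounded sets. The iterates therefore follow the flow within $o(1)$ over bounded times. Also, $\hat U-U=o(1)$.

Call a compact set of triples $(Z,U,v)$ a *trap* if each slice at fixed $Z$ is a component of a sublevel set $\{v^2/2+V_Z(U)\le E\}$ with no equilibrium on its boundary. For GD, omit $v$. The time-one flow maps each slice into its interior, with a margin that is uniform by compactness. Repeating the finite-time approximation shows that an orbit which enters a trap stays within $o(1)$ of it at all later times.

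For (a), take $E$ large.

For (b), take $E<\min(1,K_*^2/4)$ and recall that $V_Z(U)\ge U^2$. By the definition of $r$ and compactness, all solutions with $|Z|\le Z_0$ and $|U(0)|\le r-\zeta$ have energy below $E/2$ after a common time.

For (c), take the solution given by Theorem 1(c). Choose a small trap around its limit $U_w$, over a short interval of $Z$, that lies in $\{U<U_b\}$. By continuous dependence, all solutions from a small open rectangle $\mathcal R$ around its initial data lie in the interior of this trap at a common time, with a uniform margin.

Taking $K$ and $T$ large enough for these cases and for (16) completes the proof. ∎
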